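# Exact Conditions for a Saturated Tangent Space When a Marker Is Observed at a Continuous Censoring Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A counting process $N$ is inspected once, at an independent time $C$. Either $(C,N(C))$ is all that is recorded, or the last jump of $N$ (death) is observed whenever it precedes $C$. Van der Laan and Jewell showed that in both cases the tangent space is saturated, so that every regular asymptotically linear estimator is efficient. They assume that $C$ has a density and that the jump times have strictly ordered distribution functions with positive densities on compact intervals. Assuming only that $C$ has no atoms, we give a necessary and sufficient condition for saturation in each data structure. It excludes certain flat pieces of the marginal distributions and nothing else. With one-sided submodels, saturation holds at every data generating distribution.

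For two jumps, the second being death, we also study the nonparametric maximum likelihood estimator. On a time interval whose right end satisfies a mild condition, it is $\sqrt n$-consistent for the lifetime distribution, and it is equivalent to the Kaplan-Meier estimator when the flat pieces are absent. Under additional local conditions it converges at rate $n^{1/3}$ for the onset distribution. These two rates were conjectured by Gomes, Groeneboom and Wellner.

*Some key words:* Asymptotic efficiency, Current status data, Kaplan-Meier estimator, Survival-sacrifice model, Tangent space.

## 1 Introduction.

This paper asks exactly when estimators that discard a marker measured at the censoring time are efficient. We first describe the two data structures and what is known about them, and then summarize our results.

### 1.1 A counting process observed at one monitoring time.

Let $N(t)=\sum_{j=1}^k I(T_j\le t)$, where $T_1\le\dots\le T_k$, and let $F_j=1-S_j$ be the distribution function of $T_j$. We observe $n$ independent copies of $(C,N(C))$, where $C\sim G$ is independent of $N$. A simple estimator of $F_j$ keeps only $(C,I(T_j\le C))$ and computes the nonparametric maximum likelihood estimator (NPMLE) from these current status data. Under suitable conditions, smooth functionals of this reduced data estimator are asymptotically linear (Groeneboom and Wellner, 1992; Huang and Wellner, 1995).

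Van der Laan and Jewell (2003, theorem 2.1) proved that the tangent space is saturated if, for some $\tau_1<\dots<\tau_k<\infty$,

$$
\begin{gathered}
F_j \text{ has a density that is positive on } [0,\tau_j] \text{ and zero elsewhere},\\
F_j>F_{j+1} \text{ on } (0,\tau_j],\qquad G \text{ has a density}.
\end{gathered}\tag{1}
$$

Reducing the data then costs nothing to first order. Saturation is automatic if only coarsening at random is assumed (Gill, van der Laan and Robins, 1997), but independent monitoring is a stronger assumption. Chen and Santos (2018) study saturation in general models under the name of local just identification.

Van der Laan and Jewell remark that (1) can be weakened, and they give examples of inefficiency involving discrete marginals. Their proof inverts information operators and uses absolute continuity of the $F_j$ with respect to one another. It does not locate the boundary between the two cases.

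### 1.2 A counting process whose final event is right censored.

In the second data structure, $T=T_k$ is a time of death and we observe $X=T\wedge C$, $\Delta=I(T\le C)$ and $N(X)$. Van der Laan and Jewell (2003, theorem 3.1) proved saturation under (1) here too. In particular the Kaplan-Meier estimator, which ignores $N(X)$, is efficient.

The case $k=2$, with $T_1$ the onset of a tumor, is the survival-sacrifice model of Kodell, Shaw and Johnson (1982), Dinse and Lagakos (1982) and Turnbull and Mitchell (1984). Efficiency of the Kaplan-Meier estimator in this case goes back to van der Laan, Jewell and Peterson (1997). Gomes, Groeneboom and Wellner (2019) characterized the NPMLE based on all the data and proved its consistency. They conjectured that, under natural conditions, it converges at rate $\sqrt n$ for $F_2$ and at rate $n^{1/3}$ for $F_1$.

### 1.3 Organization and summary of results.

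In section 2 we prove that, for continuous $G$, the first tangent space is saturated if and only if $G$ gives no mass to any interval on which some $F_j$ is constant at a level in $(0,1)$. The $F_j$ are otherwise arbitrary, and $k$ may be infinite. We also show that the scores of one-sided submodels span the whole space at every $(F,G)$.

In section 3 we prove the corresponding results for the second data structure. If $P(X>t)>0$, the Kaplan-Meier estimator at $t$ is locally asymptotically minimax at every $(F,G)$. If moreover $G$ is continuous and $F_k$ is strictly increasing on $[0,t]$, we determine exactly when it is efficient in the usual, two-sided sense. Finally, for $k=2$, we prove the two conjectured rates under the conditions of theorem 3.2 and compare the NPMLE with the Kaplan-Meier estimator.

We do not give a two-sided criterion when $G$ has atoms, nor rates for the NPMLE when $k>2$.

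## 2 Current status observation of a counting process.

### 2.1 Submodels and two lemmas.

The $T_j$ take values in $(0,\infty]$ and $C$ takes values in $(0,\infty)$. Ties are allowed, so the only constraint on the marginals is $S_1\le S_2\le\cdots$. This is also the constraint used in the proofs of van der Laan and Jewell. Put $S_0=0$, $S_{k+1}=1$ and $p_j=S_{j+1}-S_j$. The law $P$ of an observation is
$$P(C\in dc,\,N(C)=j)=p_j(c)\,dG(c).$$
In this section we allow $k=\infty$, provided $N(c)$ is finite for every $c$, that is, $S_j(c)\uparrow1$ as $j\to\infty$.

A path $P_\epsilon$ in the model has score $s$ if
$$\int\Big\{\epsilon^{-1}\big(dP_\epsilon^{1/2}-dP^{1/2}\big)-\tfrac12 s\,dP^{1/2}\Big\}^2\to0 .$$
The path is *two-sided* if $\epsilon$ tends to zero from both sides, and *one-sided* if $\epsilon\downarrow0$. The tangent space $\mathcal T(P)$ is the closed linear span of the two-sided scores. It is *saturated* if it equals $L_0^2(P)$. Regularity and efficiency refer to two-sided paths unless stated otherwise. A regular estimator of a pathwise differentiable parameter is efficient if and only if it is asymptotically linear with influence curve in $\mathcal T(P)$ (van der Vaart, 1998, section 25.3).

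Call $a=(a_j)$ a *direction* if

- $a_j=\psi_j(S_j)$, where the $\psi_j$ are uniformly Lipschitz and vanish at 0 and 1;
- $|a_{j+1}-a_j|\le Kp_j$ for some constant $K$ and all $j$.

For small $|\epsilon|$, the functions $S_j+\epsilon a_j$ are then ordered survival functions. They multiply the density of an observation by $1+\epsilon s_a$, where
$$s_a(c,j)=\frac{a_{j+1}(c)-a_j(c)}{p_j(c)}.\tag{2}$$
Hence $s_a\in\mathcal T(P)$. The paths $(1+\epsilon g)\,dG$, with $g$ bounded and centered, show that $L_0^2(G)\subset\mathcal T(P)$.

These submodels have the form $(1+\epsilon h_j)\,dF_j$ with bounded $h_j$, as in van der Laan and Jewell. Our proofs of two-sided saturation use no others, while our proofs of necessity cover all two-sided paths. The criteria below therefore hold for either definition of the tangent space.

Let $\Phi$ be the countable set of triangular functions of height one with rational vertices and with closed support in $(0,1)$. For $\phi\in\Phi$, let $s_{\phi,z}$ be the function (2) formed from
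$$a_j=\phi(S_j)\,I_{[0,z)}.$$
It is bounded by the Lipschitz constant of $\phi$. This $a$ need not be a direction, because of its jump at $z$. The first lemma shows that the functions $s_{\phi,z}$ detect any dependence on the marker. The second approximates enough of them by scores of directions. Both are used again in section 3.

For $V\in L^2(P)$, put $v_c(u)=V(c,j)$ when $S_j(c)\le u<S_{j+1}(c)$. Then
$$\Psi_\phi(z)\equiv E(Vs_{\phi,z})=\int_{[0,z)}\int_0^1v_c(u)\phi'(u)\,du\,dG(c).\tag{3}$$

**Lemma 2.1** *Let $b$ be nonincreasing and right-continuous with values in $[0,1]$, and put $z_\phi=\inf\{c:b(c)\le\max\operatorname{supp}\phi\}$. If $\Psi_\phi=0$ on $[0,z_\phi)$ for every $\phi\in\Phi$, then for $G$-a.e. $c$ the function $v_c$ is a.e. constant on $(0,b(c))$.*

*If $G$ is continuous, it suffices that each $\Psi_\phi$ has a zero in every bounded open interval $J\subset(0,z_\phi)$ with $G(J)>0$.*

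**Proof.** By (3) and countability, for $G$-a.e. $c$ we have $\int v_c\phi'=0$ for all $\phi\in\Phi$ supported in $(0,b(c))$. Thus $v_c$ has equal averages over any two adjacent intervals with rational endpoints in $(0,b(c))$. It follows that all such intervals give the same average, so $v_c$ is a.e. constant.

If $G$ is continuous, then $\Psi_\phi$ is continuous, vanishes at 0, and is constant on $G$-null intervals. Given $z<z_\phi$ with $G(z)>0$, let $z_0$ be the smallest point with $G(z_0)=G(z)$. Every interval $(z_0-\eta,z_0)$ has positive mass and so contains a zero. Hence $\Psi_\phi(z)=\Psi_\phi(z_0)=0$. $\square$

**Lemma 2.2** *Let $G$ be continuous, let $\phi\in\Phi$, and let $J$ be a bounded open interval with $G(J)>0$. Suppose that $G\{c\in J:S_j(c)=u\}=0$ for all $j$ and all $u\in\operatorname{supp}\phi$. Then there are a point $z\in J$ and directions $a^\eta$ such that $s_{a^\eta}\to s_{\phi,z}$ in $L^2(P)$ as $\eta\downarrow0$. Moreover, $a_j^\eta=\phi(S_j)I_{[0,z)}$ for every $j$ with $S_j(z)\notin\operatorname{supp}\phi$.*

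**Proof.** The denominators in (2) can be arbitrarily small, and we choose $z$ so as to avoid this. Fix a finite $m\le k$ with $S_{m+1}(\sup J)>\max\operatorname{supp}\phi$. Let $R$ be the set of $c$ such that $G(c+\eta)>G(c)$ for all $\eta>0$. Since $G$ is continuous, $G(R)=1$. Choose $z\in J\cap R$ to maximize the number of indices $j\le m$ with $p_j(z)>0$.

By right-continuity, the $p_j$ with these indices are bounded below by some $\gamma>0$ on an interval $[z,z+\eta_0)\subset J$. By maximality, the other $p_j$ with $j\le m$ vanish on $R\cap[z,z+\eta_0)$, hence $G$-a.e. on that interval.

Fix $\eta<\eta_0$. Let $\chi(y)=\min\{1,(1-y)_+\}$ and define
$$\psi_j(u)=\phi(u)\,\chi\big((S_j(z)-u)/\delta\big),\qquad a_j=\psi_j(S_j).$$
Then $a_j=\phi(S_j)$ on $[0,z)$. We choose $\delta>0$ so small that two things hold.

- If $S_j(z)\notin\operatorname{supp}\phi$, then $a_j=0$ on $[z,\infty)$. One $\delta$ serves for all such $j$, by the choice of $m$.
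- If $S_j(z)\in\operatorname{supp}\phi$, then $a_j=0$ on $[z+\eta,\infty)$. This is possible because there are finitely many such $j$, and $z\in R$ together with the hypothesis gives $S_j(z+\eta)<S_j(z)$.

Thus $a_j=\phi(S_j)I_{[0,z)}$ outside $[z,z+\eta)$. On $[z,z+\eta)$ there are three cases.

- If $j>m$, then $a_{j+1}=a_j=0$.
- If $j\le m$ and $p_j(z)>0$, then $|a_{j+1}-a_j|\le p_j/\gamma$.
- If $j\le m$ and $p_j(z)=0$, then $\psi_{j+1}=\psi_j$, so $|a_{j+1}-a_j|\le K_\delta\,p_j$ for a constant $K_\delta$. Such pairs $(c,j)$ form a $P$-null set.

Hence $a^\eta\equiv a$ is a direction. Its score equals $s_{\phi,z}$ unless $C\in[z,z+\eta)$, and there it is a.s. bounded by $1/\gamma$. Let $\eta\downarrow0$. $\square$

### 2.2 The criterion for saturation.

**Theorem 2.1** *Consider the model for $(C,N(C))$, with $k\le\infty$.*

*(a) If $G$ is continuous, then $\mathcal T(P)=L_0^2(P)$ if and only if*
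$$G\{c:S_j(c)=u\}=0\quad\text{for all } j \text{ and all } u\in(0,1).\tag{4}$$
*In particular, under (4) every regular asymptotically linear estimator is efficient at $P$.*

*(b) For every $F$ and $G$, the one-sided scores contain a convex cone whose linear span is dense in $L_0^2(P)$.*

#### 2.2.1 Interpretation of the two statements.

Condition (1) implies (4). But (4) also allows marginals with atoms or unbounded supports, marginals that coincide on arbitrary sets, and marginals that are mutually singular. For example, it holds if $F_1$ is discrete with dense atoms and the other $F_j$ are continuous and strictly increasing. So it is the flat pieces of a discrete marginal that destroy saturation, rather than its singularity. On a flat piece, monotonicity is a binding constraint, which a path can relax in only one direction.

Part (b) limits what can be gained from such a constraint. Suppose a real parameter $\mu$ is differentiable along paths $P_{\epsilon,s}$ whose scores $s$ form a convex cone. Let $\sigma$ be the norm of the projection of a gradient on the closed span of the cone. Theorem 25.21 of van der Vaart (1998) states that, for every estimator $\mu_n$ and subconvex loss $\ell$,
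$$\sup_{\mathcal S}\ \liminf_{n}\ \max_{s\in\mathcal S}\ E_{P_{1/\sqrt n,s}}\,\ell\big(\sqrt n\{\mu_n-\mu(P_{1/\sqrt n,s})\}\big)\ \ge\ \int\ell\,d\mathcal N(0,\sigma^2),$$
where $\mathcal S$ ranges over finite subsets of the cone.

By (b) the gradient is unique. An asymptotically linear estimator that is regular along one-sided paths therefore attains this bound for bounded continuous $\ell$. In this sense it is *locally asymptotically minimax*, whether or not (4) holds.

### 2.3 Proof of theorem 2.1.

**Sufficiency of (4).** Let $V\in L_0^2(P)$ be orthogonal to $\mathcal T(P)$. By lemma 2.2, each $\Psi_\phi$ has a zero in every bounded open interval of positive $G$-mass. Lemma 2.1 with $b=1$ shows that $V$ is a function of $C$. Since $V\perp L_0^2(G)$, we have $V=0$.

**Necessity of (4).** Suppose that the interval $\{S_j=u\}$ has positive $G$-mass, where $0<u<1$. Since $G$ is continuous, it contains intervals $J_1<J_2$ of positive mass. The functional
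$$\theta(P')=P'(N(C)<j\mid C\in J_1)-P'(N(C)<j\mid C\in J_2)$$
is nonnegative on the model and zero at $P$. Its derivative along a path with score $s$ is $E(Vs)$, where
$$V=\Big\{\frac{I(C\in J_1)}{G(J_1)}-\frac{I(C\in J_2)}{G(J_2)}\Big\}\{I(N(C)<j)-u\}\neq0 .$$
The derivative vanishes along every two-sided path. Thus $V\perp\mathcal T(P)$.

**One-sided paths.** For small $\epsilon\ge0$, the map $u\mapsto u+\epsilon\phi(u)$ is increasing from $[0,1]$ onto itself and lies above the identity. Hence the functions $S_j+\epsilon\phi(S_j)I_{[0,z)}$ are ordered survival functions, and $s_{\phi,z}$ is a one-sided score. Since the constraints are convex, so is any finite nonnegative combination of the $s_{\phi,z}$ plus a bounded element of $L_0^2(G)$. These scores form a convex cone. By lemma 2.1, a function $V\in L_0^2(P)$ orthogonal to this cone depends only on $C$, and so is zero. $\square$

## 3 Current status observation of a counting process with a right-censored final event.

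Now let $k<\infty$, write $S=S_k$, and let $P$ be the law of $(X,\Delta,N(X))$. Then
$$P(X\in dc,\,N(X)=j)=p_j(c)\,dG(c)\quad(j<k),\qquad P(X\in dx,\,\Delta=1)=P(C\ge x)\,dF_k(x).$$
Let $\tilde S$ be the Kaplan-Meier estimator of $S$. For $t\le\infty$, *condition $H(t)$* is
$$G\{c\le t:\ S_j(c)=u<S(c)\}=0\quad\text{for all } j<k \text{ and all } u>0.\tag{5}$$
It permits flat pieces of $S$, and flat pieces of $S_j$ on which $S_j=S$ or $S_j=0$.

**Theorem 3.1** *Consider the model for $(X,\Delta,N(X))$.*

*(a) If $G$ is continuous, then $\mathcal T(P)=L_0^2(P)$ if and only if $H(\infty)$ holds.*

*(b) Let $G$ be continuous and $P(X>t)>0$. If $H(t)$ holds, then $\tilde S(t)$ is efficient. If $F_k$ is strictly increasing on $[0,t]$, the converse holds as well.*

*(c) For every $F$ and $G$, the one-sided scores contain a convex cone whose linear span is dense in $L_0^2(P)$. Consequently $\tilde S(t)$ is locally asymptotically minimax whenever $P(X>t)>0$.*

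We use the following standard properties of the product-limit map (Gill and Johansen, 1990).

- If $P(X\ge t)>0$, then $\sup_{[0,t]}|\tilde S-S|=O_P(n^{-1/2})$.
- If $P(X>t)>0$, then $S$ restricted to $[0,t]$ is a Hadamard differentiable function, in supremum norm, of the subdistribution functions of $(X,\Delta)$. Hence $\tilde S(t)$ is asymptotically linear and regular along all paths, one-sided or two-sided.

The influence curve $IC_t$ of $\tilde S(t)$ is a function of $(X,\Delta)$ that is constant on $\{X>t\}$. Its covariance is given by Greenwood's formula:
$$E(IC_c\,IC_t)=S(c)S(t)\Gamma(c\wedge t),\qquad \Gamma(c)=\int_{(0,c]}\frac{dF_k(x)}{S(x)P(X\ge x)}.\tag{6}$$

### 3.1 The nonparametric maximum likelihood estimator.

An NPMLE $(\hat S_1,\dots,\hat S_k)$ is any maximizer of
$$\prod_{i:\Delta_i=0}p_{N_i(X_i)}(X_i)\prod_{i:\Delta_i=1}F_k\{X_i\}$$
over ordered survival functions that are step functions with jumps at the observed times. Mass at infinity is allowed. It is also a maximizer over all ordered survival functions, because replacing $S_j(c)$ by its value at the last observed time up to $c$ cannot decrease the likelihood. Write $\hat S=\hat S_k$ and $\hat F=1-\hat S$.

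For $k=2$ we work on an interval $[0,t]$ such that
$$P(X>t)>0,\ \text{ and either } S_1(t)=0 \text{ or } S_1(t')<S_1(t) \text{ for some } t' \text{ with } P(X\ge t')>0.\tag{7}$$
The second requirement only excludes that $S_1$ stays at a positive constant from $t$ to the end of follow-up. Under (1) it follows from the first. Put $p=S-S_1$ and define
$$B=\{c\le t:0<S_1(c)<S(c)\},\qquad J_c(\epsilon)=\{x\in(c,t]:S_1(c)-S_1(x)\le\epsilon\},$$
$$\kappa(\epsilon)=\int_B\min\Big\{1,\frac{\epsilon+F_2(J_c(\epsilon))}{p(c)}\Big\}\,dG(c).$$

**Theorem 3.2** *(a) For every finite $k$ and every sample, $\hat S\le\tilde S$. If $P(X>t)>0$ and $\hat S(t)$ is asymptotically linear, then its influence curve is $IC_t$.*

*(b) Let $k=2$ and assume (7), with $F$ and $G$ otherwise arbitrary. Then*
$$\sup_{[0,t]}|\hat S-S|=O_P(n^{-1/2}).$$
*For any $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$,*
$$\sup_{[0,t]}|\hat S-\tilde S|=O_P\Big(\frac1{n\epsilon_n}+\epsilon_n\kappa(\epsilon_n)\Big).\tag{8}$$
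*Under $H(t)$, the left side of (8) is $o_P(n^{-1/2})$.*

*(c) Let $k=2$ and assume (7). Let $c_0\in(0,t)$ satisfy $0<S_1(c_0)<S(c_0)$. Suppose that, for some $L<\infty$ and all small $\eta>0$, we have $S_1(c_0-\eta)-S_1(c_0+\eta)\le L\eta$, and both $(c_0-\eta,c_0)$ and $(c_0,c_0+\eta)$ have $G$-mass at least $\eta/L$. Then*
$$\hat S_1(c_0)-S_1(c_0)=O_P(n^{-1/3}).$$

For example, suppose in (b) that $dF_2\le L\,dF_1$ on $[0,t]$ and that $G\{c\in B:p(c)\le u\}\le Lu$ for all $u>0$. Then $\kappa(\epsilon)=O(\epsilon\log(1/\epsilon))$. With $\epsilon_n=(n\log n)^{-1/3}$, the bound (8) becomes $O_P(n^{-2/3}(\log n)^{1/3})$.

Theorem 3.1(b) and theorem 3.2(a),(b) together give the following.

**Corollary 3.1** *Let $k=2$, let $G$ be continuous, let $F_2$ be strictly increasing on $[0,t]$, and assume (7). Then the following are equivalent: $H(t)$ holds; the Kaplan-Meier estimator of $S(t)$ is efficient; the NPMLE of $S(t)$ is efficient.*

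Theorem 3.2(a) also shows that, for every finite $k$, the NPMLE of $S(t)$ fails to be efficient wherever the Kaplan-Meier estimator does.

### 3.2 Proof of theorem 3.1.

**Three families of scores.** First, a direction with $a_k=0$ has score (2) on the censored observations and score zero on the deaths.

Second, a bounded centered function $g$ of $C$ gives the score $E(g(C)\mid X,\Delta)$.

Third, let $h$ be a bounded centered function of $T$. Put
$$Q(u)=\inf\{c:S(c)\le u\},\qquad\psi(u)=\int_0^uh(Q(w))\,dw,$$
so that $\psi(S(c))=E\{h(T)I(T>c)\}$. Then $a_j=\psi(S_j)$ is a direction. Its score $s_h$ equals $h(X)$ on the deaths and (2) on the censored observations. Summing over $j<k$ gives
$$E(s_h\mid X,\Delta)=E(h(T)\mid X,\Delta).$$
If $h$ is constant beyond $t$, then $\psi$ is linear on $[0,S(t)]$, and so $s_h$ is constant on $\{X>t\}$.

The next lemma is a local form of the classical saturation of the right-censoring model.

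**Lemma 3.1** *Let $V\in L_0^2(P)$ be orthogonal to the second and third families. If $P(X>t)>0$ and $V$ is a function of $(X,\Delta)$ on $\{X\le t\}$, then $V=0$ on $\{X\le t\}$. If $V$ is a function of $(X,\Delta)$ everywhere, then $V=0$.*

**Proof.** Let $W$ equal $V$ on $\{X\le t\}$ and equal $\bar v=E(V\mid X>t)$ on $\{X>t\}$. Write
$$W=\Delta f(T)+(1-\Delta)g(C),$$
with $f=g=\bar v$ beyond $t$. Both $f(T)$ and $g(C)$ are square integrable, since $P(X>t)>0$.

For bounded centered $h$ that is constant beyond $t$, we have $0=E(Vs_h)=E(Ws_h)=E(Wh(T))$. Since $EW=0$, the centering is unnecessary, and approximation gives $E(Wf(T))=0$. In the same way $E(Wg(C))=0$. On $\{T>t\}$ we have $W=g(C)$, so the choice $h(T)=I(T>t)$ gives $Eg(C)=0$. Taking expectations in the identity
$$\{W-f(T)\}\{W-g(C)\}=0$$
and using independence yields $EW^2=0$.

For the last assertion, let $\tau$ be the upper endpoint of the distribution of $X$. We have shown that $V=0$ on $\{X<\tau\}$. Next, $E\{VI(T>\tau)\}=0$ gives $V=0$ on $\{X=\tau,\Delta=0\}$. Finally $EV=0$ gives $V=0$ on $\{X=\tau,\Delta=1\}$. $\square$

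**Sufficiency in (a) and (b).** Assume $H(t)$ and let $V\in L_0^2(P)$ be orthogonal to $\mathcal T(P)$. We apply the lemmas of section 2.1 to the values $V(c,j)$, $j<k$, of $V$ on censored observations, completed by $V(c,k)=0$. Take $b=S\,I_{[0,t)}$.

On $(0,z_\phi)$ we have $S>\max\operatorname{supp}\phi$. Hence $H(t)$ gives the hypothesis of lemma 2.2 for every bounded open interval $J\subset(0,z_\phi)$ of positive mass. The resulting directions have $a_k=0$, so they belong to the first family. By lemma 2.1, $V$ does not depend on the marker on $\{X\le t,\Delta=0\}$.

If $t=\infty$, lemma 3.1 gives $V=0$. If $P(X>t)>0$, it gives $V=0$ on $\{X\le t\}$. Since $EV=0$ and $IC_t$ is constant on $\{X>t\}$, it follows that $V\perp IC_t$. Thus $IC_t\in\mathcal T(P)$.

**Necessity in (a) and (b).** Suppose that the interval in (5) has positive mass for some $j$ and $u$. Split it into three consecutive intervals of positive mass, and let $J_1<J_2$ be the first two. Then $P(X>\sup J_2)>0$. For a law $P'$ in the model near $P$, define
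$$\theta_l(P')=\frac{\int_{J_l}S'(c)\,P'(X\in dc,\,N(X)<j)}{P'(X\in J_l,\,\Delta=0)}=\frac{\int_{J_l}S_j'\,S'\,dG'}{\int_{J_l}S'\,dG'},\qquad l=1,2.$$
By monotonicity of $S_j'$ we have $\theta_1\ge\theta_2$, and both equal $u$ at $P$.

Along a path with score $s$, the measure $(P_\epsilon-P)/\epsilon$ converges in total variation to $s\,dP$. Hadamard differentiability then shows that $\theta_l$ has derivative
$$\dot\theta_l(s)=\frac{u\int_{J_l}E(IC_c\,s)\,dG(c)+E(\zeta_l\,s)}{\int_{J_l}S\,dG},$$
where
$$\zeta_l=I(X\in J_l,\Delta=0)\,\{S(X)I(N(X)<j)-u\}.$$
The continuous linear functional $\dot\theta_1-\dot\theta_2$ vanishes on two-sided scores, and hence on $\mathcal T(P)$.

We have $E(\zeta_l\mid X,\Delta)=0$, so $\zeta_l$ is orthogonal to every $IC_c$. Also $\zeta_1\ne0$, since $0<u<S$ on $J_1$. Therefore $\dot\theta_1(\zeta_1)>0=\dot\theta_2(\zeta_1)$, and $\mathcal T(P)$ is not saturated.

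If $P(X>t)>0$, then (6) gives
$$\dot\theta_l(IC_t)=uS(t)\,\frac{\int_{J_l}\Gamma S\,dG}{\int_{J_l}S\,dG}.$$
If $F_k$ is strictly increasing on $[0,t]$, so is $\Gamma$. Then $\dot\theta_1(IC_t)<\dot\theta_2(IC_t)$, and so $IC_t\notin\mathcal T(P)$.

**One-sided paths.** Take $b=S$. For $z<z_\phi$, the one-sided path $S_j+\epsilon\phi(S_j)I_{[0,z)}$ leaves $S$ unchanged. The scores of these paths and the second and third families generate a convex cone of one-sided scores. By lemma 2.1, a function $V\in L_0^2(P)$ orthogonal to this cone depends only on $(X,\Delta)$. By lemma 3.1 it is zero. The minimax statement follows as in section 2.2.1. $\square$

### 3.3 Proof of theorem 3.2.

We write $\hat S$ as a product-limit estimator with a reduced risk set, and then bound the reduction. Perturbing an estimator up to a neighboring jump point is a standard device in isotonic estimation; see Groeneboom and Wellner (1992) and Groeneboom, Maathuis and Wellner (2008). The Gronwall inequality below plays a role similar to that of the Volterra equation in the consistency proof of Gomes, Groeneboom and Wellner (2019).

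Let $P_n$ be the empirical measure, and put $r(x)=P_n(X\ge x)$ and $d(x)=P_n(X=x,\Delta=1)$. A *death time* is an $x$ with $d(x)>0$. At a death time $\hat F\{x\}>0$, and we write $\hat\lambda(x)=\hat F\{x\}/\hat S(x-)$. All derivatives below are derivatives at $\alpha=0$ of $n^{-1}$ times the log likelihood.

**Proof of (a).** Let $x$ be a death time, and multiply every $\hat S_j$ by $1+\alpha$ on $[x,\infty)$. The derivative is
$$D(x)\equiv r(x)-d(x)-d(x)\frac{\hat S(x)}{\hat F\{x\}}=r(x)-\frac{d(x)}{\hat\lambda(x)}.\tag{9}$$
Small negative $\alpha$ is feasible, so $D(x)\ge0$. Thus $\hat\lambda=d/(r-D)\ge d/r$ at every death time, which gives $\hat S\le\tilde S$.

If $\hat S(t)$ is asymptotically linear, then the nonnegative variables $\sqrt n\{\tilde S(t)-\hat S(t)\}$ have a centered normal limit. Its variance must be zero, so the two influence curves agree.

**Further optimality conditions.** From now on $k=2$. Put $\delta_l=I(N(X)=l)$ for $l=0,1$, and define
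$$\hat p=\hat S-\hat S_1,\qquad\rho=\delta_0-\delta_1\frac{\hat S_1(X)}{\hat p(X)}.$$
A term multiplied by a zero indicator is taken to be zero. For a function $\xi$ of an observation, write $P_n(\xi;J)=P_n\{\xi\,I(X\in J)\}$. Multiplying $\hat S_1$ by $1+\alpha$ on a set $J$ has derivative $P_n(\rho;J)$.

For a death time $x$, let $[\sigma_-,\sigma_+)$ be the maximal interval containing $x$ on which $\hat S_1$ is constant. Here $\sigma_+$ may be infinite, and $\sigma_-$ is a jump point because $\hat S_1(x)\le\hat S(x)<1$. Multiply $\hat S$ by $1+\alpha$ on $[x,\infty)$, and multiply $\hat S_1$ by $1+\alpha$ either on $[\sigma_+,\infty)$ or on $[\sigma_-,\infty)$. Both choices are feasible for small $\alpha>0$. For the second, note that $\hat S\ge\hat S(x-)>\hat S(x)\ge\hat S_1$ on $[\sigma_-,x)$. Hence
$$D(x)\le P_n(\rho;[x,\sigma_+)),\qquad D(x)\le P_n(-\rho;[\sigma_-,x)).\tag{10}$$

By (7), the probability $q=P(X>t,N(X)\ge1)$ is positive. Indeed, $q=P(X>t)$ if $S_1(t)=0$, and otherwise $q\ge P(t<T_1\le t'\le C)$. Put $K=2/q$, and restrict attention to the event
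$$P_n(X>t,N(X)\ge1)\ge1/K,$$
whose probability tends to one.

If $x\le t$ and $\hat F\{x\}>0$, we may multiply $\hat S$ alone by $1+\alpha$ on $[x,\infty)$, with $\alpha>0$. The derivative is at least $1/K-d(x)/\hat F\{x\}$. Therefore
$$\hat F\{x\}\le Kd(x),\qquad x\le t.\tag{11}$$
In particular, on $[0,t]$ the measure $\hat F$ charges only death times.

Put
$$A(y)=\sum_{x\le y}D(x)\hat F\{x\}.$$
By (9), $\hat\lambda-d/r=\hat\lambda D/r$, and $r\ge1/K$ on $[0,t]$. Telescoping the difference of the two products gives
$$0\le\tilde S(y)-\hat S(y)\le\sum_{x\le y}\hat S(x-)\Big\{\hat\lambda(x)-\frac{d(x)}{r(x)}\Big\}\le KA(y),\qquad y\le t.\tag{12}$$
So we need to bound $A(t)$.

**Two processes with negative drift.** For $0<\epsilon\le1$, define
$$\xi^+=I(p\ge\epsilon)\Big\{\delta_0-\delta_1\frac{S_1\,(p+\epsilon)}{p^2}\Big\},\qquad \xi^-=\delta_1\frac{S_1}{p+\epsilon}-\delta_0,$$
where $S_1$ and $p$ are evaluated at $X$. Both variables vanish on the deaths and are at most $1/\epsilon$. Given $X$ and $\Delta=0$, their means are
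$$\mu^+=-I(p\ge\epsilon)\frac{\epsilon S_1}{pS},\qquad\mu^-=-\frac{\epsilon S_1}{(p+\epsilon)S}.$$
Their conditional second moments are at most $I(p\ge\epsilon)(S_1+4S_1/p)/S$ and $\{S_1+S_1/(p+\epsilon)\}/S$ respectively. Each is therefore at most $5|\mu^\pm|/\epsilon$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$E\big(e^{\epsilon\xi^\pm/10}\mid X,\Delta=0\big)\le1-\epsilon|\mu^\pm|/20.\tag{13}$$

Define the nonnegative variables
$$Z^+(x)=\sup_{y\ge x}P_n(\xi^+;[x,y)),\qquad Z^-(x)=\sup_{y\le x}P_n(\xi^-;[y,x)).$$
Condition on all the pairs $(X_i,\Delta_i)$. The markers are then independent. Take the observations on the relevant side of $x$ in order of distance from $x$. By (13), the successive products of the $e^{\epsilon\xi_i^\pm/10}$ form a nonnegative supermartingale. The maximal inequality bounds the conditional probability of $\{nZ^\pm(x)>w\}$ by $e^{-\epsilon w/10}$. The conditioning fixes the death times, so
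$$Z\equiv\sum_{x\le t}d(x)\{Z^+(x)+Z^-(x)\}\quad\text{satisfies}\quad EZ\le\frac{20}{n\epsilon}.\tag{14}$$

**The bound from the right.** If $S_1(t)=0$, put $t'=t$. Otherwise choose $t'$ in (7) so large that
$$S(t')-S(c)\le S_1(t)-S_1(t')\quad\text{whenever } c\ge t' \text{ and } P(X\ge c)>0.$$
This holds if $t'$ is the right endpoint of $\{c:P(X\ge c)>0\}$ or, when that endpoint is not in the set, if $t'$ is close enough to it. Let $\mathcal E_\epsilon$ be the event $\sup_{[0,t']}|\tilde S-S|\le\epsilon$.

We claim that, almost surely on $\mathcal E_\epsilon$, for $x\le t$ and every censored observation at a time $c\ge x$,
$$S_1(c)=0\ \text{ or }\ \hat S_1(c)\ge S_1(x)+2\epsilon\qquad\Longrightarrow\qquad\rho\le\xi^+.\tag{15}$$
If $S_1(c)=0$, then $\delta_0=0$ and $\rho\le0=\xi^+$. Suppose $S_1(c)>0$. Part (a) gives
$$\hat S(c)\le S(c\wedge t')+\epsilon\le p(c)+S_1(x)+\epsilon,$$
where for $c>t'$ the second inequality uses the choice of $t'$. Hence $0\le\hat p(c)\le p(c)-\epsilon$. If $\delta_1=1$, then $\hat p(c)>0$, and at $c$ we have
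$$\frac{\hat S_1}{\hat p}\ge\frac{S_1}{p-\epsilon}\ge\frac{S_1\,(p+\epsilon)}{p^2}.$$
This proves (15).

Call a death time $x\le t$ *low* if $S_1(x)>0$ and $\hat S_1(x)<S_1(x)+2\epsilon$. If $x$ is not low, then (10) and (15) give $D(x)\le Z^+(x)$ on $\mathcal E_\epsilon$.

**The bound from the left.** Let $x$ be low. Direct calculation gives
$$-\rho-\xi^-=\delta_1\,\frac{(\hat S_1-S_1)(S+\epsilon)+S_1\,(\epsilon+S-\hat S)}{\hat p\,(p+\epsilon)}.$$
Let $c\in[\sigma_-,x)$. Then $\hat S_1(c)<S_1(x)+2\epsilon$. On $\mathcal E_\epsilon$, (12) gives $\epsilon+S(c)-\hat S(c)\le2\epsilon+KA(c)$. Since $S_1\le S+\epsilon\le2$, the numerator at $c$ is at most $2w(c,x)$, where
$$w(c,x)=\{4\epsilon+KA(c)-S_1(c)+S_1(x)\}_+ .$$
An observation at such a $c$ with $\delta_1=1$ has $c\in B$ almost surely. Define the random measure
$$m_n(dc)=I_B(c)\,\frac{P_n(X\in dc,\,\delta_1=1)}{p(c)+\epsilon},$$
whose mean is at most $I_B\,dG$. By (10),
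$$D(x)\le Z^-(x)+2\int_{[\sigma_-,x)}\frac{w(c,x)}{\hat p(c)}\,m_n(dc).$$

Let $M_c$ be the set of low death times $x$ with $\sigma_-(x)\le c<x$. Every $x\in M_c$ satisfies $\hat S(x)\ge\hat S_1(x)=\hat S_1(c)$. Consequently
$$\hat F(M_c)\le\hat p(c).\tag{16}$$
This inequality cancels the small denominator, and it is the reason no separation of $F_1$ from $F_2$ is needed. Summing the two bounds on $D$ against $\hat F$ and using (11), we obtain on $\mathcal E_\epsilon$
$$A(y)\le KZ+2\int_{[0,y)}\frac1{\hat p(c)}\sum_{x\in M_c}w(c,x)\hat F\{x\}\ m_n(dc),\qquad y\le t.\tag{17}$$

**Root-$n$ consistency.** Put $U=4\epsilon+KA$. Since $w(c,x)\le U(c)$, (16) and (17) give
$$U(y)\le4\epsilon+K^2Z+2K\int_{[0,y)}U\,dm_n .$$
By the discrete Gronwall inequality,
$$U(t)\le(4\epsilon+K^2Z)\exp\{2Km_n(B)\}.$$
Take $\epsilon=Mn^{-1/2}$. For large $M$ and $n$, the probability of $\mathcal E_\epsilon$ is arbitrarily close to one. From (14) and $Em_n(B)\le1$ we get $A(t)=O_P(n^{-1/2})$. By (12), this proves the first assertion of (b).

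**Comparison with the Kaplan-Meier estimator.** Now take $\epsilon=\epsilon_n/5$. With probability tending to one, $\mathcal E_\epsilon$ holds and $KA(t)\le\epsilon$. In that case $|\hat S-S|\le2\epsilon$ on $[0,t]$, and
$$w(c,x)\le\epsilon_n I(x\in J_c(\epsilon_n)),\qquad\hat F(J_c(\epsilon_n))\le F_2(J_c(\epsilon_n))+4\epsilon.$$
If $M_c$ is nonempty, then $\hat p(c)\ge p(c)-4\epsilon$. Use this bound when $p(c)\ge8\epsilon$, and use (16) in all cases. It follows that the integrand in (17) is at most
$$2\epsilon_n\min\Big\{1,\frac{\epsilon_n+F_2(J_c(\epsilon_n))}{p(c)}\Big\}.$$
The $m_n$-integral of this function has mean at most $2\epsilon_n\kappa(\epsilon_n)$. Together with (12) and (14), this proves (8).

The set $J_c(0)$ is empty unless $S_1(c)$ is one of the countably many levels at which $S_1$ has a flat piece. Under $H(t)$ it is therefore empty for $G$-a.e. $c\in B$. Dominated convergence then gives $\kappa(\epsilon)\to0$ as $\epsilon\downarrow0$. Taking $\sqrt n\,\epsilon_n\to\infty$ slowly enough in (8) completes the proof of (b).

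**The onset distribution.** Put $\epsilon=Mn^{-1/3}$ and $\eta=\epsilon/L$, and let $n$ be large. By (b), with probability tending to one, $\mathcal E_\epsilon$ holds and $|\hat S-S|\le2\epsilon$ on $[0,t]$. Let $[\sigma_-,\sigma_+)$ now be the interval of constancy of $\hat S_1$ that contains $c_0$.

Suppose that $\hat S_1(c_0)\ge S_1(c_0)+3\epsilon$. Then $\hat S_1\ge S_1(c_0-\eta)+2\epsilon$ on $J=[c_0-\eta,\sigma_+)$. Multiplying $\hat S_1$ on $J$ by a factor slightly below one is feasible. By optimality and (15),
$$0\le P_n(\rho;J)\le P_n(\xi^+;J).$$

Suppose instead that $\hat S_1(c_0)\le S_1(c_0)-4\epsilon$. Then $\sigma_-$ is a jump point. On $J=[\sigma_-,c_0+\eta)$ we have $\hat S_1\le S_1-3\epsilon$, and hence $\hat p\ge p+\epsilon$. Multiplying $\hat S_1$ on $J$ by a factor slightly above one is feasible, so
$$0\le P_n(-\rho;J)\le P_n(\xi^-;J).$$

In each case, the supermartingale used for (14), started at the nonrandom endpoint of $J$, is at least one at some stage after it has passed the interval between that endpoint and $c_0$. On this interval $S\ge S_1\ge S_1(c_0)/2$, and in the first case also $p\ge\epsilon$. By (13), each censored observation in the interval contributes a factor with conditional mean at most $1-\epsilon^2S_1(c_0)/80$. The number $\nu$ of these observations is binomial, with mean at least $n\epsilon S_1(c_0)/(2L^2)$.

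By the maximal inequality, each of the two deviations has probability at most
$$E\{1-\epsilon^2S_1(c_0)/80\}^{\nu}+o(1)\ \le\ \exp\Big\{-\frac{S_1(c_0)^2M^3}{160L^2}\Big\}+o(1).$$
Letting $n\to\infty$ and then $M\to\infty$ proves (c). $\square$
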